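# The Limits of the η/b Law for Heavy Tails in Least-Squares SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail-index of stochastic gradient descent (SGD) is believed to be governed by the ratio of the stepsize $\eta$ to the batch-size $b$. We determine how far this holds for streaming linear regression, for arbitrary inputs with finite moments and a nonsingular Hessian. For $s>1$, let $\eta_s(b)$ be the supremum of the stepsizes whose tail-index exceeds $s$. We prove that, up to constants depending only on $s$, $\eta_s(b)$ grows linearly in $b$ until it reaches $1/(\lambda\log(2d\kappa))$. After that it grows at least logarithmically until it reaches $1/\lambda$. Here $d$ is the dimension, and $\lambda,\kappa$ are the top eigenvalue and condition number of the Hessian. For $1<s<2$ we construct Gaussian mixtures, with Hessian arbitrarily close to the identity, that attain this lower bound at every batch-size. For these inputs, dividing $\eta/b$ by a power of $d$ can move the tail-index from above $1.99$ to below $1.01$. Among all $s>1$, the dimension-free law $\eta_s(b)\asymp\min\{b\eta_s(1),1/\lambda\}$ holds for all inputs if and only if $s$ is an even integer.

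## 1. Introduction

Consider minimizing $\frac12\mathbb E(a^Tx-y)^2$ over $x\in\mathbb R^d$ from a stream of i.i.d. samples $(a_t,y_t)$. With batches $\Omega_k=\{b(k-1)+1,\dots,bk\}$, SGD is the recursion
$$x_k=M_kx_{k-1}+q_k,\qquad M_k=I-\frac\eta b\sum_{t\in\Omega_k}a_ta_t^T,\qquad q_k=\frac\eta b\sum_{t\in\Omega_k}a_ty_t .$$

Gürbüzbalaban, Şimşekli and Zhu (2021) and Hodgkinson and Mahoney (2021) showed that its stationary law can have a power-law tail even when the data are light-tailed. For isotropic Gaussian inputs, the former proved that the tail-index $\alpha$ decreases in $\eta$ and increases in $b$ while $\alpha\ge1$. Their experiments point to a stronger statement, namely that $\alpha$ is governed by $\eta/b$. This statement is what ties heavy tails to the linear scaling rule (Goyal et al., 2017; Jastrzębski et al., 2017). It does not follow from monotonicity, which says nothing when $\eta$ and $b$ grow together.

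Damek and Mentemeier (2024) repaired the proof of the power law and extended the analysis to rotation-invariant inputs. Jiao and Keller-Ressel (2024) bounded the tail-index of a diffusion approximation, in which the dependence on $\eta/b$ is built into the model. For SGD itself, linear scaling up to a critical batch-size is well understood for the *second* moment (Jain et al., 2018; Ma et al., 2018), and exact thresholds are known (Mulayoff and Michaeli, 2024; Wang et al., 2026). These analyses rest on a closed recursion for the covariance. Similar recursions exist for even moments (Ma and Ying, 2021), but they do not describe the infinite-variance regime.

**Contributions.** For inputs with finite moments and a nonsingular Hessian, and for tail-indices above one, we find the worst-case dependence on the batch-size up to constant factors in the stepsize.

1. The $\eta/b$ law holds whenever $\eta\lambda\log(2d\kappa)$ is small, and no input law allows faster than linear scaling (Theorem 1).
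2. In the infinite-variance regime the logarithm is necessary. Past that point, a constant-factor gain in stepsize can cost a factor $d^{\Omega(1)}$ in batch-size (Theorem 3).
3. The logarithm can be dropped for all inputs exactly at the even integers. It can also be dropped at every level $s>1$ when the Hessian is a multiple of the identity (Theorem 4).

## 2. Technical Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_s=(\mathbb E|X|^s)^{1/s}$. Unless stated otherwise, $s>1$, and the constants $c,C>0$ and those in $\asymp$ depend only on $s$.

**Tail-index.** Put $\Pi_n=M_n\cdots M_1$ and
$$h(s)=\lim_{n\to\infty}(\mathbb E\|\Pi_n\|^s)^{1/n},\qquad \alpha(\eta,b)=\sup\{s>0:h(s)<1\},$$
with $\sup\emptyset=0$. If $0<\alpha<\infty$, then under irreducibility, proximality and nondegeneracy conditions $t^\alpha\mathbb P(|x_\infty|>t)$ has a positive limit (Guivarc'h and Le Page, 2016; Damek and Mentemeier, 2024, Theorem 3.1). Our results concern $\alpha$ as just defined and do not need those conditions.

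**Moment inequalities.** We use four classical facts. Random variables may take values in a Hilbert space.

- **(F1)** If two martingale difference sequences have the same conditional laws given the past, their sums have comparable $L^s$ norms. Multiplying the differences by fixed signs also changes the norm by at most a factor $C$ (McConnell, 1989; Burkholder, 1988).
- **(F2)** For independent centered $Y_t$, we have $\|\sum Y_t\|_s\asymp\|(\sum|Y_t|^2)^{1/2}\|_s$ (Marcinkiewicz–Zygmund). The $L^s$ and $L^2$ norms of a degree-$m$ polynomial in independent signs agree within a factor $C^m$ (Khintchine–Bonami).
- **(F3)** On a product probability space, the projection onto the Hoeffding component of order $m$ has $L^s$ norm at most $C^m$ (Bourgain, 1980; Kwapień, 2010).
- **(F4)** Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator on $\mathbb Z$. Then $\sum_n(\sum_t\mathcal Mg_t(n)^2)^{s/2}\le C\sum_n(\sum_tg_t(n)^2)^{s/2}$ (Fefferman and Stein, 1971).

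## 3. Setup and Main Theoretical Results

The only assumption on the inputs is the following.

**(A1)** The $a_t$ are i.i.d. with all moments finite, and $\Sigma=\mathbb E\,aa^T$ is positive definite.

Let $\lambda=\|\Sigma\|$, $\kappa=\|\Sigma\|\|\Sigma^{-1}\|$ and $\ell=\log(2d\kappa)$. Call $(\eta,b)$ *$s$-stable* if $\alpha(\eta,b)>s$. By submultiplicativity and continuity in $s$, this is equivalent to $\|\Pi_n\|_s<1$ for some $n$, and also to $\|\Pi_n\|_s\to0$. The $s$-stable stepsizes form an interval $(0,\eta_s(b))$ by Lemma 5.

If $\alpha$ depended only on $\eta/b$, then $\eta_s(b)$ would equal $b\,\eta_s(1)$. This cannot hold for all $b$, because $\eta_s(b)\le2/\lambda$. For $a\sim\mathcal N(0,\lambda I)$, Gürbüzbalaban et al. computed $\eta_2(b)=2b/(\lambda(d+b+1))$. The natural form of the $\eta/b$ law is therefore
$$\eta_s(b)\asymp\min\{b\,\eta_s(1),\,1/\lambda\}.\tag{1}$$
Our first result proves (1) up to a logarithmic factor.

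**Theorem 1.** *Assume (A1) and let $s>1$. For every $b\ge1$,*
$$\frac c\lambda\min\Big\{1,\frac{\log(1+\ell\lambda b\,\eta_s(1))}{\ell}\Big\}\ \le\ \eta_s(b)\ \le\ \min\Big\{Cb\,\eta_s(1),\frac2\lambda\Big\}.\tag{2}$$

The left side is at least a constant times $\min\{b\eta_s(1),1/(\lambda\ell)\}$. Combining the two bounds compares any two parameter choices.

**Corollary 2.** *Assume (A1) and let $s>1$. If $\alpha(\eta',b')>s$, $\ \eta/b\le c\,\eta'/b'$ and $\eta\lambda\ell\le c$, then $\alpha(\eta,b)>s$.*

The next theorem shows that, in the infinite-variance regime, the lower bound in (2) cannot be improved at any batch-size.

**Theorem 3.** *Fix $1<s_1\le s_2<2$ and $\kappa_0\in(1,2]$. For every large integer $L$ there are a dimension $d$ with $\log d\asymp L$, a finite Gaussian mixture on $\mathbb R^d$ with $\lambda=1$ and $\kappa=\kappa_0$, and a batch-size $b_0$, such that:*

*(i) $\alpha(1/L,b_0)>s_2$;*

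*(ii) $\alpha(\eta,b)\le s_1$ whenever $1/L\le\eta\le1$ and $b_0\le b\le c\,b_0e^{\eta L/4}$;*

*(iii) for each $s\in[s_1,s_2]$ and every $b\ge1$,*
$$\eta_s(b)\le C\min\Big\{1,\frac{\log(1+\ell b\,\eta_s(1))}{\ell}\Big\}.\tag{3}$$

*The constants depend only on $s_1,s_2,\kappa_0$ and, in (iii), on $s$.*

For example, fix $\eta=0.01$, far below the limit $2/\lambda$ of gradient descent, and take the largest $b$ allowed in (ii). The ratio $\eta/b$ is then smaller than in (i) by a factor $d^{\Omega(1)}$, yet the tail-index has fallen from above $s_2$ to at most $s_1$.

The last theorem identifies when (1) holds as written.

**Theorem 4.** *(i) Assume (A1) and let $s>1$. If $s$ is an even integer, or if $\kappa=1$, then (1) holds.*

*(ii) Let $s>2$ not be an even integer, and let $\kappa_0\in(1,2]$. In arbitrarily large dimensions there are finite Gaussian mixtures with $\lambda=1$ and $\kappa=\kappa_0$ that satisfy (3) for all $b\ge1/\eta_s(1)$, with $C=C(s,\kappa_0)$.*

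At $b=\lceil1/\eta_s(1)\rceil$, inequality (3) gives $\eta_s(b)\le C\log\log d/\log d$, whereas (1) predicts a constant. Hence (1) holds for all inputs if and only if $s$ is even.

**Three regimes for the batch-size.** Let $b^*=1/(\lambda\eta_s(1))$, the critical batch-size predicted by (1). For the inputs of Theorem 3, $\eta_s(b)$ is (I) linear in $b$ up to $b^*/\log d$, (II) logarithmic in $b$ from there to $d^{\Theta(1)}b^*$, and (III) of constant order afterwards.

**Further discussions.** Two samples $a,a'$ separated by $j$ batches interact through $a'^T(I-\eta\Sigma)^ja$, a signed sum of exponentials in $j$. Cancellation can make such a sum oscillate much faster than any of its terms. Its size then depends strongly on $\eta$ even when $\eta\lambda$ is small.

The interaction of an input with a repeat of itself has no cancellation. In the construction for Theorem 3, repeats occur with probability $1/N$ and are amplified by $\sqrt N$. Their contribution to the $s$-th moment carries a factor $N^{s/2-1}$, so they can be made negligible precisely when $s<2$. In the opposite direction, the symmetry of $M_k$ limits transient growth to a power of $d$, which is why the loss in (2) is only logarithmic.

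## 4. Conclusion and Future Directions

For tail-indices above one, the ratio $\eta/b$ governs the tails of least-squares SGD, up to constants, until the stepsize is within a logarithmic factor of $1/\lambda$. That factor is necessary in general. Three questions remain: (i) whether $\ell$ can be replaced by $\log(2d)$; (ii) whether the constants tend to one as $\eta\lambda\ell\to0$; and (iii) what happens for $s\le1$. Our examples use rare large inputs and a very large $b_0$, and we do not claim that they are typical of practice.

## Appendix A. Proofs of Main Results

Put $\gamma=\eta/b$, $Z_t=a_ta_t^T-\Sigma$, $D=I-\eta\Sigma$ and $\xi_k=\gamma\sum_{t\in\Omega_k}Z_t$, so that $M_k=D-\xi_k$. With $X_n=\xi_n\Pi_{n-1}$,
$$\Pi_n=D^n-\sum_{k=1}^nD^{n-k}X_k,\qquad \sum_{k=1}^nX_k=I-\Pi_n-\eta\Sigma\sum_{k=0}^{n-1}\Pi_k.\tag{4}$$

We expand $X_n$ in the noise. This is an $L^s$ counterpart of the propagator expansions used for second moments (e.g. Yarotsky and Velikanov, 2024).

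A *kernel* is a deterministic matrix function $K(u,t)$ that vanishes for $t\le u$. For a finite set $\mathcal T\subset\mathbb N$, let
$$W_m(K;\mathcal T)=\gamma^m\sum_{0=t_0<t_1<\dots<t_m\in\mathcal T}Z_{t_m}K(t_{m-1},t_m)\cdots Z_{t_1}K(t_0,t_1).$$
Now replace $Z_{t_i}$ by $Z^{(i)}_{t_i}$, where the *layers* $Z^{(1)},\dots,Z^{(m)}$ are independent copies of the sequence $Z$. Calling the resulting terms $w_{\mathbf t}$, with the factor $\gamma^m$ included, define
$$S_m(K;\mathcal T)=\Big\|\Big(\sum\nolimits_{\mathbf t}|w_{\mathbf t}|^2\Big)^{1/2}\Big\|_s,\qquad S_m(K)=S_m(K;\mathbb N).$$

Let $[t]=\lceil t/b\rceil$. The kernels of $(\eta,b)$ and $(\gamma,1)$ are
$$K_b(u,t)=D^{[t]-[u]-1}\mathbf 1_{[t]>[u]},\qquad K_1(u,t)=(I-\gamma\Sigma)^{t-u-1}\mathbf 1_{t>u}.$$
Multiplying out $\Pi_{n-1}$ gives
$$X_n=\sum_{m\ge1}(-1)^{m-1}W_m(K_b;\Omega_n).\tag{5}$$

Finally, write $K\prec_AK'$ if, for all $u,t$, we have $K(u,t)=\sum_\tau\mu(\tau)K'(u,t+\tau)$ for scalars $\mu(\tau)$ with the following property. The values $|\mu(\tau)|$ are bounded by a nonincreasing function of $|\tau|$ whose sum over $\mathbb Z$ is at most $A$. Both $\mu$ and its bound may depend on $u,t$.

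### A.1 Proof of Theorem 1

**Upper bound.** Stability forces $\mathbb E\Pi_n=D^n\to0$, so $\eta_s(b)\le2/\lambda$.

Since $I-\gamma\Sigma=(1-1/b)I+D/b$, for $j=t-u-1\ge0$ we have
$$K_1(u,t)=\sum_J\mathbb P(\mathrm{Bin}(j,1/b)=J)\,\frac1b\sum_{t':\,[t']=[u]+J+1}K_b(u,t').$$
As a function of $t'$, the weights are unimodal, are at most $1/b$, sum to one, and have a maximum within $2b$ of $t$. Hence $K_1\prec_7K_b$.

Suppose $(\eta/\theta,b)$ is $s$-stable. Lemmas 8 and 9 give $S_m(K_1)\le A(C\theta^\sigma)^m$, where $\sigma=1-1/\min(s,2)$ and $A$ does not depend on $m$. For a small constant $\theta$, Lemma 6 shows that $(\eta/b,1)$ is $s$-stable. Thus $\eta_s(1)\ge\theta\eta_s(b)/b$.

**Lower bound.** Write $\epsilon=\eta\lambda$. We claim that there are $c_0,C_0$ such that, for every $T\ge1$, the pair $(\eta,b)$ is $s$-stable whenever
$$\gamma<e^{-C_0T}\eta_s(1)\quad\text{and}\quad\epsilon\le c_0\min(1,T/\ell).\tag{6}$$
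With $z=\ell\lambda b\eta_s(1)$, the claim gives $\ell\lambda\eta_s(b)\ge\min\{e^{-C_0T}z,\,c_0T,\,c_0\ell\}$. Taking $T=\max\{1,\log z/(2C_0)\}$ then proves (2).

*Step 1: splitting the kernel.* Let $n_0=\lceil\kappa T/\epsilon^2\rceil$, and take $\mu_J$ from Lemma 10. Define
$$\tilde D_J=\mathbf 1_{J<n_0}\sum_{j<bn_0}\mu_J(j)(I-\gamma\Sigma)^j,\qquad R_J=D^J-\tilde D_J.$$
For $j\ge bn_0$ we have $\|(I-\gamma\Sigma)^j\|\le e^{-T/\epsilon}$. Also $\sum_{J\ge n_0}\|D^J\|\le n_0e^{-T/\epsilon}$. Applying Lemma 10 to the eigenvalues of $\eta\Sigma$ therefore gives
$$\sum_J\|R_J\|\le n_0\,e^{CT-T/(8\epsilon)}.\tag{7}$$

*Step 2: the main part.* Let $\tilde K(u,t)=\tilde D_{[t]-[u]-1}\mathbf 1_{[t]>[u]}$ and $K'(u,t)=K_1(u,t)\mathbf 1_{t-u\le bn_0}$. If $[t]-[u]-1=J$, then $bJ\le t-u-1<bJ+2b$. So the bound on $\mu_J$ shows that $\tilde K\prec_{e^{CT}}K'$.

Apply Lemma 9, and then Lemma 8 with batch-size one and $\theta=e^{-C_0T}$:
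$$S_m(\tilde K)\le e^{CTm}S_m(K_1;[1,mbn_0])\le (e^{CT}\theta^\sigma)^m(2+mn_0\epsilon)d^3.$$
For $C_0$ large, Lemma 6 yields $\|W_m(\tilde K;\Omega_n)\|_s\le4^{-m}mn_0d^3$. This term vanishes for $n>mn_0$, so
$$\Gamma:=1+\sum_{m,n}\|W_m(\tilde K;\Omega_n)\|_s\le Cn_0^2d^3.$$
Since $\|(I-\gamma\Sigma)^{-b}\|\le C$, (F2) and Lemma 8 also give $\|\xi_1\|_s\le CS_1(K_1;[1,b])\le Cd^3$.

*Step 3: the remainder.* Substitute $D^J=\tilde D_J+R_J$ in (5), and group the terms by the batches at which the $R$-factors begin and end. Each group is a product of factors that involve disjoint batches and are therefore independent. These factors alternate between matrices $\xi_kR_J$ and possibly empty time-shifted sums of the $W_m(\tilde K;\cdot)$. Hence
$$\sum_n\|X_n\|_s\le\Gamma\sum_{k\ge0}\Big(\Gamma\,\|\xi_1\|_s\sum_J\|R_J\|\Big)^k.$$
By (7), the logarithm of the ratio of this series is at most $C\ell+CT+6\log(1/\epsilon)-T/(8\epsilon)$. This is negative under (6) when $c_0$ is small. So $\|X_n\|_s\to0$, and (4) gives $\|\Pi_n\|_s\to0$. ∎

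### A.2 Proof of Theorem 3

Constants may now depend on $s_1,s_2,\kappa_0$.

**A sum of exponentials.** Let $\delta=\kappa_0-1$. For $0\le i\le L$, put $\lambda_i=(1+\delta i/L)^{-1}$ and $c_i=A(-1)^i\binom Li\lambda_i$. For $1/L\le\eta\le1$, let
$$f_\eta(j)=\sum_ic_i(1-\eta\lambda_i)^j,\qquad\bar f_\eta(j)=\sum_i|c_i|(1-\eta\lambda_i)^j.$$
Summing geometric series gives
$$\Phi(\eta):=\eta\sum_{j\ge0}f_\eta(j)^2=\sum_{i,l}\frac{(c_i/\lambda_i)(c_l/\lambda_l)}{\lambda_i^{-1}+\lambda_l^{-1}-\eta}.$$
The right side is a Beta integral:
$$\Phi(\eta)=A^2\int_0^\infty e^{-(2-\eta)\tau}(1-e^{-\delta\tau/L})^{2L}d\tau=\frac{A^2(2L)!\,(\delta/L)^{2L}}{\prod_{i=0}^{2L}(2-\eta+\delta i/L)}.$$
Choose $A$ so that $\Phi(1/L)=1$. Every factor in the denominator is at most $4$, so
$$\Phi(\eta)\ge e^{(\eta L-1)/2},\qquad\sum_i|c_i|\le e^{CL},\qquad|f_\eta(j)|\le\bar f_\eta(j)\le e^{CL-j/(2L)}.\tag{8}$$

**The inputs.** Let $G,H$ be symmetric $N\times N$ matrices with $\pm H\preceq G$. Set $d=(L+1)N$ and
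$$\Sigma=\bigoplus_i\lambda_iI_N,\qquad v_u=\bigoplus_i(|c_i|G+c_iH)^{1/2}e_u\quad(1\le u\le N).$$
Then
$$v_u^TD^jv_{u'}=f_\eta(j)H_{uu'}+\bar f_\eta(j)G_{uu'}.\tag{9}$$

Given $p,r>0$, let $\zeta=\sqrt{rLb_0}\,v_U$ with probability $p/b_0$, where $U$ is a uniform label, and let $\zeta=0$ otherwise. The input is $a=g+\zeta$, where $g\sim\mathcal N(0,\Sigma-\mathbb E\zeta\zeta^T)$ is independent of $\zeta$. Its Hessian is exactly $\Sigma$. By (9) with $j=0$,
$$\|\mathbb E\zeta\zeta^T\|\le 2prL\,e^{CL}\|G\|/N,\tag{10}$$
so the law is well defined once the right side is at most $1/4$.

For this theorem, take $G=\sqrt N I$, let $H$ be the symmetric Sylvester–Hadamard matrix, and set $p=1$ and $r=1/(4\sqrt L)$. Take $N=2^{C_1L}$ for a large integer constant $C_1$. Then (10) is small and $\log d\asymp L$.

**Proof of (i).** Let $s=s_2$, $\eta=1/L$ and $b=b_0$. As $b_0\to\infty$, the matrix $\xi_k$ converges in law, with all moments bounded, to the centered version of
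$$r\sum_{i=1}^{\mathrm{Poi}(p)}v_{U_i}v_{U_i}^T.\tag{11}$$
The condition $\|\Pi_n\|_s<1$ passes from the limit to all large $b_0$. It therefore suffices to prove stability in the limit.

By Jensen's inequality, subtracting an independent copy from each $\xi_k$ can only increase $\|\Pi_n\|_s$. After this symmetrization, each batch contains a $\mathrm{Poi}(2)$ number of points, with independent uniform labels and signs.

Now $X_n$ is a sum over chains of points lying in strictly increasing batches and ending in batch $n$. Distinct chains carry orthogonal products of signs. Since $s<2$,
$$\mathbb E|X_n|^s\le\mathbb E\Big(\sum_{\rm chains}|{\rm term}|^2\Big)^{s/2}.$$
By (9), the squared term of a chain starting in batch $k$ is at most a fixed multiple of $\|D\|^{2k}$ times a product over its links. A link that skips $j$ batches contributes
$$2r^2f_\eta(j)^2+2r^2N\bar f_\eta(j)^2\,\mathbf 1\{\text{its two labels agree}\}.$$
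Expand the product. Call a link *regular* or *exceptional* according to whether the first or second summand is chosen.

Mark the first point, the last point, and the endpoints of all exceptional links. By subadditivity of $x^{s/2}$, the sum over the marked points and exceptional links can be taken outside the power. We evaluate that sum with the Mecke formula for Poisson points, and bound the sum over unmarked points by Jensen's inequality. The resulting bound factorizes as follows.

- An exceptional link, summed over its endpoint, contributes
$$\Delta=\frac2N\sum_j\big(2r^2N\bar f_\eta(j)^2\big)^{s/2}\le e^{CL}N^{s/2-1}.$$
The label coincidences are independent because the links of a chain form no cycle.
- Let $\omega(n)$ be the expected total weight of regular chains joining two given points $n$ batches apart. We have $4r^2\sum_jf_\eta(j)^2=1/4$, and by (8) the terms with $j>CL^2$ are negligible. So for large $L$,
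$$\sum_n2\omega(n)e^{n/L^3}=\sum_{m\ge1}\Big(4r^2\sum_jf_\eta(j)^2e^{(j+1)/L^3}\Big)^m\le1.$$
A possibly empty regular stretch therefore contributes $\Gamma=1+2\sum_n\omega(n)^{s/2}\le CL^3$.

It follows that $\sum_n\mathbb E|X_n|^s$ is at most a finite multiple of $\sum_k(\Gamma\Delta)^k$. This series converges when $C_1$ is large, and (4) gives stability.

**Proof of (ii).** Let $s=s_1$, $b\ge b_0$ and $1/L\le\eta\le1$, and suppose that $(\eta,b)$ is $s$-stable. Lemma 8 with $\theta=1$ gives $\limsup_mS_m(K_b)^{1/m}\le C$.

Put $Y_t=\zeta_t\zeta_t^T$, and let $Y'$ be an independent copy of $Y$. We have $\mathbb E[Z_t\mid\zeta_t]=Y_t-\mathbb EY_t$ and $\mathbb P(Y_t'=0)\ge1/2$. For any linear maps $\mathcal L_t$, the triangle and Jensen inequalities give
$$2\Big\|\Big(\sum|\mathcal L_tZ_t|^2\Big)^{\frac12}\Big\|_s\ge\Big\|\Big(\sum\mathbf 1_{Y'_t=0}|\mathcal L_t(Y_t-Y_t')|^2\Big)^{\frac12}\Big\|_s\ge\frac12\Big\|\Big(\sum|\mathcal L_tY_t|^2\Big)^{\frac12}\Big\|_s.\tag{12}$$
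So we may replace $Z$ by $Y$ in every layer of $S_m$, at a total cost of $4^m$.

A nonzero $\gamma Y_t$ equals $r\varrho\,v_Uv_U^T$, where $\varrho=\eta Lb_0/b$. By (9), $|v_u^TD^jv_{u'}|\ge|f_\eta(j)|$ for all $u,u'$, because $N\ge4$. Each batch of each layer contains a nonzero $Y_t$ with probability at least $1/2$. Applying Jensen's inequality to the indicators of these events gives
$$\liminf_mS_m(K_b)^{1/m}\ge\frac{r\varrho}8\Big(\sum_jf_\eta(j)^2\Big)^{1/2}=\frac{b_0}{32b}\sqrt{\eta L\,\Phi(\eta)}.$$
By (8), this forces $b>c\,b_0e^{\eta L/4}$.

**Proof of (iii).** Part (i) and Theorem 1 give $\eta_s(1)\ge c/(Lb_0)$. For $b\ge b_0$, part (ii) and the bound $\eta_s(b)\le2$ give
$$L\eta_s(b)\le C\log(2b/b_0)\le C\log(1+Lb\,\eta_s(1)).$$
For $b<b_0$, Theorem 1 and Lemma 5 give
$$\eta_s(b)\le\min\{Cb\eta_s(1),\eta_s(b_0)\}\le C\min\{b\eta_s(1),1/L\}.$$
Since $\ell\asymp L$ and $\eta_s(b)\le2$, both cases imply (3). ∎

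### A.3 Proof of Theorem 4

**Proof of (i).** Only the lower bound in (1) is needed. Let $\eta\lambda\le1/2$ and $\gamma<\theta\eta_s(1)$, where $\theta$ is a small constant.

Suppose first that $\Sigma=\lambda I$. Then $(1-\eta\lambda)^J\le C(1-\gamma\lambda)^j$ for all $j<bJ+2b$. Hence $K_b\prec_CK_1$, and Lemmas 8, 9 and 6 give stability.

Now let $s$ be even, and put $A=c\theta^{-\sigma}$. By Lemmas 8 and 6, for either fixed sign, the products of the matrices $I-\gamma\Sigma\pm A\gamma Z_t$ tend to zero in $L^s$. For $k\le s$ and $\varepsilon\in\{\pm1\}^k$, consider the symmetric operator
$$\mathbb E\bigotimes_{i=1}^k(I-\gamma\Sigma+\varepsilon_iA\gamma Z).$$
By Hölder's inequality its powers tend to zero, so it is $\preceq I$. Averaging over $\varepsilon$ with the nonnegative weights $1\pm\prod_i\varepsilon_i$ gives
$$\pm A^k\,\mathbb E(\gamma Z)^{\otimes k}\preceq I-(I-\gamma\Sigma)^{\otimes k}\preceq\gamma\Lambda_k,\tag{13}$$
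where $\Lambda_k$ is the sum over $i\le k$ of $\Sigma$ acting on the $i$-th tensor factor.

Expand $\mathbb EM_1^{\otimes s}$, grouping the positions that use the same sample. Apart from $D^{\otimes s}$, there are at most $C$ terms, each with a coefficient of modulus at most one. Each is a tensor product of copies of $D$ and at least one block $b\,\mathbb E(\gamma Z)^{\otimes k}$ with $k\ge2$.

By (13), such a block lies between $\pm A^{-2}\eta\Lambda_k$, and hence between $\pm I$ when $A$ is large. Two-sided bounds of this kind are preserved by tensor products. Therefore
$$\pm(\mathbb EM_1^{\otimes s}-D^{\otimes s})\preceq CA^{-2}\eta\Lambda_s,\qquad 0\preceq D^{\otimes s}\preceq I-\eta\Lambda_s/s.$$
For small $\theta$ we obtain $\|\mathbb EM_1^{\otimes s}\|<1$. Thus $\mathbb E(y^T\Pi_nx)^s\to0$ for all $x,y$, which is stability because $s$ is even.

**Proof of (ii).** We use the construction of Section A.2 with a different pair $G,H$. The pair comes from the failure of the Hardy–Littlewood majorant property (Boas, 1962; Bachelis, 1973), and we include a short derivation.

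Take an even $n>s$. On the group $\{\varepsilon\in\{\pm1\}^n:\prod\varepsilon_i=1\}$, let $G_0=\sum_i\varepsilon_i$ and $H_0=G_0-2\varepsilon_n$. Their Fourier coefficients satisfy $|\hat H_0|=\hat G_0$.

Since $s$ is not even, $|x|^s=c_s\int_0^\infty(\cos tx-P(tx))\,t^{-1-s}dt$ with $c_s\ne0$, where $P$ collects the Taylor terms of the cosine of degree below $s$. With unconstrained signs on the right,
$$\mathbb E|G_0|^s-\mathbb E|H_0|^s=2\,\mathbb E\Big[\prod_i\varepsilon_i\,\Big|\sum_i\varepsilon_i\Big|^s\Big]=2c_s(-1)^{n/2}\int_0^\infty\frac{\sin^nt}{t^{1+s}}dt.$$
Choose the parity of $n/2$ so that this is negative.

Take the $C_1L$-fold tensor powers of $G_0$ and $H_0$, and scale both by the same factor so that the second has $L^s$ norm one. Let $G_{uu'}$ and $H_{uu'}$ be their values at the group element $uu'$. Then $\pm H\preceq G$, $\log N\asymp L$, and $\|G_{uU}\|_s\le e^{-cC_1L}$.

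Let $\Psi(\eta)=(\sum_j\mathbb E|v_u^TD^jv_U|^s)^{1/s}$, which does not depend on $u$. For large $C_1$, (8) and (9) give $|\Psi(\eta)-\|f_\eta\|_{\ell^s}|\le e^{-L}$. Only $O(L^2)$ terms of $f_\eta$ are non-negligible, so comparison with the $\ell^2$ norm gives
$$\Psi(1/L)\le2\sqrt L,\qquad\Psi(\eta)\ge ce^{\eta L/4}/L.$$

Set $p^{1/s}r=1/(4\sqrt L)$ and let $p\to0$, so that (10) tends to zero. In the model (11), uniformly over linear maps $\mathcal L$ of norm at most one,
$$\mathbb E|\mathcal LM_1|^s\to|\mathcal LD|^s+pr^s\,\mathbb E|\mathcal L(v_Uv_U^T)|^s,$$
because $pr\to0$ and $p^2r^s\to0$. Apply this to each factor of $\Pi_n$. The limits of $\mathbb E|\Pi_n|^s$, summed over $n$, are at most a finite multiple of $\sum_m(pr^s\Psi(1/L)^s)^m<\infty$. So one of these limits is below one. Hence $(1/L,b_0)$ is $s$-stable for small $p$ and then large $b_0$, and Theorem 1 gives $\eta_s(1)\ge c/(Lb_0)$.

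Conversely, let $(\eta,b)$ be $s$-stable with $b\ge b_0$ and $1/L\le\eta\le1$. By Lemma 8, (12), and the inequality $(\sum x_i^2)^{s/2}\ge\sum|x_i|^s$,
$$C\ge\liminf_mS_m(K_b)^{1/m}\ge\tfrac14(pb/b_0)^{1/s}r\varrho\,\Psi(\eta).$$
Thus $e^{\eta L/4}\le CL^{3/2}b/b_0$. Together with Lemma 5 and $\eta_s(b)\le2$, this gives $L\eta_s(b)\le C\log(L\max\{1,b/b_0\})$ for every $b$. Since $b/b_0\le CLb\eta_s(1)$, inequality (3) follows whenever $b\eta_s(1)\ge1$. ∎

## Appendix B. Supporting Lemmas

The first lemma applies to products the convexity argument that Gürbüzbalaban et al. use for a single step.

**Lemma 5.** *If $(\eta,b)$ is $s$-stable, then so is $(\theta\eta,b')$ for all $0<\theta\le1$ and $b'\ge b$.*

*Proof.* At each step, do nothing with probability $1-\theta$. Otherwise, take a step of size $\eta$ on a random $b$-subset of the $b'$ samples. The resulting product has the law of $\Pi_{\mathrm{Bin}(n,\theta)}$ for $(\eta,b)$, so it tends to zero in $L^s$. Its conditional mean given the samples is the product for $(\theta\eta,b')$. ∎

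The next lemma holds for any i.i.d. centered matrices $Z_t$ in $L^s$.

**Lemma 6.** *For finite $\mathcal T$,*
$$C^{-m}S_m(K;\mathcal T)\le\|W_m(K;\mathcal T)\|_s\le C^mS_m(K;\mathcal T).$$
*Moreover, there is $c>0$ such that, if $\|D\|<1$ and $\sup_mc^{-m}S_m(K_b)<\infty$, then $\|\Pi_n\|_s\to0$.*

*Proof.* Consider a sum $\sum_tA_tZ_tB_t$, where $A_t$ is deterministic and $B_t$ depends only on $Z_1,\dots,Z_{t-1}$. By (F1), its $L^s$ norm is comparable to that of $\sum_t\varepsilon_tA_tZ_t'B_t$, with independent signs $\varepsilon_t$ and an independent copy $Z'$.

Apply this to the index $t_m$. Conditionally on the new variables, the result has the same form in the index $t_{m-1}$, so we may repeat the step. After $m$ steps, (F2) for polynomials in signs gives the first claim.

By (5), $\|X_n\|_s\le\sum_mC^mS_m(K_b;\Omega_n)$. This tends to zero by dominated convergence, and (4) finishes the proof. ∎

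The next lemma combines the symmetry of $M_k$ with John's ellipsoid, which Ando and Shih (1998) used in a similar way for joint spectral radii.

**Lemma 7.** *If $(\eta,b)$ is $s$-stable, then $\|\Pi_n\|_s\le d^3$ for all $n\ge0$.*

*Proof.* The norm $V(x)=(\sum_{k\ge0}\mathbb E|\Pi_kx|^s)^{1/s}$ satisfies $\mathbb EV(\Pi_nx)^s\le V(x)^s$. By John's theorem there is $B\succ0$ with $|Bx|\le V(x)\le\sqrt d\,|Bx|$. In an orthonormal eigenbasis of $B$, with eigenvalues $B_i$, this gives $\|(\Pi_n)_{ij}\|_s\le\sqrt d\,B_j/B_i$.

The $M_k$ are i.i.d. and symmetric, so $\Pi_n^T$ has the same law as $\Pi_n$. The bound therefore also holds with $B_i/B_j$. Hence every entry has $L^s$ norm at most $\sqrt d$. ∎

The following lemma turns a reduction of the stepsize into a gain in every layer.

**Lemma 8.** *Let $0<\theta\le1$ and $\sigma=1-1/\min(s,2)$. If $(\eta/\theta,b)$ is $s$-stable, then, for some finite $A$ independent of $m$,*
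$$S_m(K_b;[1,bn])\le(C\theta^\sigma)^m(2+n\eta\lambda)d^3,\qquad S_m(K_b)\le A(C\theta^\sigma)^m.$$

*Proof.* Let $\beta_k$ be independent Bernoulli$(\theta)$ variables, and set
$$\xi_k'=\frac{\beta_k}\theta\,\xi_k+\Big(\frac{\beta_k}\theta-1\Big)\eta\Sigma.$$
The matrix $D-\xi_k'$ is an SGD step of size $\eta/\theta$ if $\beta_k=1$, and the identity otherwise. So its products decay geometrically in $L^s$, and by Lemma 7 their $L^s$ norms are at most $d^3$.

By (4), the corresponding sum $\sum_{k\le n}X_k'$ has $L^s$ norm at most $\min\{A,(2+n\eta\lambda)d^3\}$. Its terms with $m$ noise factors form its Hoeffding component of order $m$. Apply (F3) and Lemma 6, treating each batch as one sample. The square function built from the $\xi_k'$ then obeys the same bound, multiplied by $C^m$.

We now convert one layer at a time. Conditionally on the other layers, the square function has the form $(\sum_k|\mathcal L_k\xi_k'|^2)^{1/2}$ for linear maps $\mathcal L_k$, and
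$$2\Big\|\Big(\sum_k|\mathcal L_k\xi'_k|^2\Big)^{\frac12}\Big\|_s\ge\frac1\theta\Big\|\Big(\sum_k\beta_k|\mathcal L_k\xi_k|^2\Big)^{\frac12}\Big\|_s\ge\theta^{-\sigma}\Big\|\Big(\sum_k|\mathcal L_k\xi_k|^2\Big)^{\frac12}\Big\|_s.$$
The first inequality uses $\beta_k\xi_k/\theta=\xi_k'-\mathbb E[\xi_k'\mid\beta_k]$. The second uses $\mathbb EY^{s/2}\ge\theta^{\max(1,s/2)}$ for any $Y\in[0,1]$ with mean $\theta$.

By (F2) in the Hilbert direct sum over $k$, the last norm is at least $c\|(\sum_t|\gamma\mathcal L_{[t]}Z_t|^2)^{1/2}\|_s$. Doing this in all $m$ layers proves the first bound, and letting $n\to\infty$ proves the second. ∎

Kernels are compared by Calderón's (1968) transference argument.

**Lemma 9.** *If $K\prec_AK'$ and one of the two kernels depends only on $t-u$, then $S_m(K)\le(CA)^mS_m(K')$.*

*Proof.* Consider hybrids that use the translation-invariant kernel in the later positions and the other kernel in the earlier ones. Consecutive hybrids differ in one position $i$, and all positions after $i$ are translation-invariant. Let $F$ and $F'$ be the random arrays $(|w_{\mathbf t}|)_{\mathbf t\in\mathbb Z^m}$ with $K$ and $K'$, respectively, in position $i$. It suffices to show that $\|F\|\le CA\|F'\|$ in $L^s(\ell^2)$.

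Index the layers by $\mathbb Z$. Let $U_\tau$ add $\tau$ to $t_i,\dots,t_m$ and shift the layers $i,\dots,m$ so that each term keeps the same samples. These maps form a group of lattice isometries of $L^s(\ell^2)$. The array $U_\tau F'$ is obtained from $F'$ by changing $K'(t_{i-1},t_i)$ to $K'(t_{i-1},t_i+\tau)$ and nothing else.

A nonincreasing function of $|\tau|$ is a mixture of indicators of centered intervals. Hence
$$F\le A\sup_n F^*_n,\qquad F_n^*=\max_{k\le n}\frac1{2k+1}\sum_{|\tau|\le k}U_\tau F'.$$
Apply (F4) to $\tau\mapsto U_\tau F'\,\mathbf 1_{|\tau|\le n'+n}$ and take expectations:
$$(2n'+1)\|F_n^*\|^s\le C(2n'+2n+1)\|F'\|^s.$$
Let $n'\to\infty$ and then $n\to\infty$. ∎

The last lemma expresses large steps through small ones. It starts from the contour integral of analytic depoissonization (Jacquet and Szpankowski, 1998).

**Lemma 10.** *Let $T\ge1$, let $b\ge1$ and $J\ge0$ be integers, and put $Q=\sqrt{J+1}$. There are real numbers $\mu_J(j)$, $j\ge0$, such that, with an absolute constant $C$,*
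$$|\mu_J(j)|\le\frac{e^{CT}}{bQ}\Big(1+\frac{|j-bJ|}{bQ}\Big)^{-2},$$
$$\Big|(1-x)^J-\sum_j\mu_J(j)(1-x/b)^j\Big|\le e^{CT-T/(8x)}\qquad(0<x\le1/16).$$

*Proof.* Cauchy's formula for the $J$-th coefficient of $e^{z(1-x)}$, on the circle $|z|=Q^2$, gives
$$(1-x)^J=\int_{-\pi}^\pi\nu(\phi)e^{-xz_\phi^2}d\phi,\qquad z_\phi=Qe^{i\phi/2},\qquad|\nu(\phi)|\le CQe^{-2Q^2\phi^2/\pi^2},$$
where $\nu$ does not depend on $x$. Since $|z_\phi-Q|\le Q|\phi|/2$, the entire function $\psi(\omega)=\int\nu(\phi)e^{i\omega(z_\phi-Q)}d\phi$ satisfies $|\psi(\omega)|\le Ce^{|\omega|^2}$. For $\omega\sim\mathcal N(0,2x)$ we have
$$(1-x)^J=\mathbb E\,e^{i\omega Q}\psi(\omega).$$

Let $\chi$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. Write $e^{i\omega Q}\psi(\omega)\chi(\omega/\sqrt T)=\int\rho(y)e^{i\omega y}dy$. Cauchy's estimates and five integrations by parts give $|\rho(y)|\le e^{CT}(1+|y-Q|)^{-5}$.

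Put $\tilde\rho(y)=\rho(y)(1-\cos(3\sqrt Ty))$, which vanishes at zero. Its Fourier transform is bounded by $e^{CT}$ and still equals $e^{i\omega Q}\psi(\omega)$ for $|\omega|\le\sqrt T$. Therefore
$$\Big|(1-x)^J-\int\tilde\rho(y)e^{-xy^2}dy\Big|\le\mathbb E\big[(Ce^{\omega^2}+e^{CT})\mathbf 1_{|\omega|>\sqrt T}\big]\le e^{CT-T/(8x)}.$$

Take real parts and substitute $v=y^2$. The integral becomes $\int_0^\infty w(v)e^{-xv}dv$. With $\Delta=1+|\sqrt v-Q|$,
$$|w(v)|\le\frac{e^{CT}}{(1+\sqrt v)\Delta^5}\le\frac{e^{CT}}Q\Big(1+\frac{|v-J|}Q\Big)^{-2},$$
because $Q\le\Delta(1+\sqrt v)$ and $1+|v-J|/Q\le5\Delta^2$.

Finally, $e^{-xv}=\mathbb E(1-x/b)^{\mathrm{Poi}(bv)}$. So the integral equals $\sum_j\mu_J(j)(1-x/b)^j$, where $\mu_J(j)=b^{-1}\mathbb E\,w(\Gamma_{j+1}/b)$ and $\Gamma_{j+1}$ is a Gamma variable of shape $j+1$.

Let $e_j=|j-bJ|$. If $e_j\le bQ$, the bound on $\mu_J(j)$ follows from $|w|\le e^{CT}/Q$. Otherwise, since $j+1\le bQ^2+e_j$, a fourth-moment bound gives
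$$\mathbb P(|\Gamma_{j+1}-j|>e_j/2)\le C(j+1)^2/e_j^4\le C(bQ/e_j)^2.$$
On the complementary event $|\Gamma_{j+1}-bJ|\ge e_j/2$, and the decay of $w$ gives the required bound. ∎
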